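# Optimal Rates for ℓ1-Constrained MCP Regression with a Penalty Level Just Above the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a bounded domain, the nonconvex accelerated gradient (AG) method reduces the squared gradient mapping of a SCAD- or MCP-penalized loss to $O(1/N)$ in $N$ iterations. Yang, Asgharian and Bhatnagar proposed hyperparameters that retain this rate. We ask how far it can be improved over an $\ell_1$ ball when the score at some feasible point is at most $\nu\lambda$ in sup norm, where $\lambda$ is the penalty level and $\nu<1$. No restricted eigenvalue condition is assumed. Our lower bounds are for MCP least squares, with $\nu\ge0.9$ and with the radius and smoothness bounds above explicit thresholds. We show that the $1/N$ rate of the proposed AG method is exact. Yet a screening method, valid for both penalties, attains $O(1/N^2)$ with $N$ products by the design matrix or its transpose, where arithmetic on stored columns is not counted. No method improves on $1/N^2$ uniformly in the dimension $q$, and for deterministic methods $q=O(N^4)$ suffices to show this. For least squares, a computationally expensive randomized method attains $O(\log q/N^3)$. Randomization therefore gives a polynomial saving in polynomial dimension.

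## 1 Introduction

The SCAD [3] and MCP [4] penalties select variables while leaving large coefficients unshrunk. The price is a nonconvex objective, so an algorithm is usually asked only for an approximately stationary point. In high dimensions, much of the cost of finding one lies in multiplications by the design matrix.

Ghadimi and Lan [2] extended Nesterov's AG method to such objectives. Yang, Asgharian and Bhatnagar [1] chose its hyperparameters by minimizing the complexity upper bound in the convex case. They proved that the resulting bound on the squared gradient mapping is $O(1/N)$, which means $O(\varepsilon^{-2})$ passes over the data for accuracy $\varepsilon$. Kong, Melo and Monteiro [5] and Kong [6] obtained a better dependence on the curvature constants, with the same power of $\varepsilon$. Carmon et al. [7] showed that this power is optimal for general smooth functions. Hamaguchi, Marumo and Takeda [8] recently showed that deterministic first-order methods cannot improve it even for a quadratic over a known polytope.

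These lower bounds ignore a basic feature of sparse learning: the penalty level is chosen to exceed the noise level. Loh and Wainwright [9] and Wang, Liu and Zhang [10] combined this rule with restricted curvature conditions on the design, and obtained geometric rates. Screening methods for nonconvex penalties [11, 12] save much work in practice by discarding inactive variables. To our knowledge, the complexity under the tuning rule alone has not been determined.

We determine it, as a function of the accuracy, for MCP least squares over an $\ell_1$ ball. The table gives the worst-case squared stationarity error after $N$ products, for large $N$ and fixed problem constants. The lower bounds need $\nu\ge0.9$, a radius bound $R\ge3.8\gamma\lambda$, where $\gamma$ is the MCP shape parameter, and a smoothness bound $L\ge3$.

| Method | Rate | Source |
|---|---|---|
| AG with the settings of [1], two products per iteration | $\Theta(1/N)$ | Theorem 1 and [1] |
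| Best deterministic method, already for $q=O(N^4)$ | $\Theta(1/N^2)$ | Theorems 2 and 3 |
| Best randomized method, $q$ unrestricted | $\Theta(1/N^2)$ | Theorems 2 and 3 |
| A randomized method in dimension $q$ | $O(\log q/N^3)$ | Theorem 4 |

All the lower bounds come from one family of examples. In it, a few active variables must travel along a long chain of features, and no approximately stationary point exists before the end of the chain.

Section 2 defines the problem class and Section 3 describes the algorithms. Section 4 states the theorems, Section 5 constructs the examples, and Section 6 discusses what remains open. Proofs are in Appendix A.

## 2 Motivation and Setup

Let $X\in\mathbb R^{n\times q}$ be the design matrix; we omit the intercept. We use the decomposition of [1], with an $\ell_1$ ball as the bounded domain, as in [9]:

$$
\min_\beta\ F(\beta)=\Psi(\beta)+\chi(\beta),\qquad \Psi=f+h,\qquad 
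\chi(\beta)=\begin{cases}\lambda\|\beta\|_1,&\|\beta\|_1\le R,\\ +\infty,&\text{otherwise.}\end{cases}
$$

Here $f(\beta)=\ell(X\beta)$ for a smooth convex loss $\ell$, such as the logistic loss or the least squares loss $\ell(u)=\|u-y\|^2/(2n)$. The function $h$ is the penalty minus $\lambda\|\beta\|_1$. For MCP with shape $\gamma>1$,

$$
h(\beta)=\sum_j\begin{cases}-\beta_j^2/(2\gamma),&|\beta_j|\le\gamma\lambda,\\ \gamma\lambda^2/2-\lambda|\beta_j|,&|\beta_j|>\gamma\lambda.\end{cases}
$$

For both penalties, $h$ is separable and concave, $\nabla h(0)=0$, and $\nabla h$ is $L_h$-Lipschitz. We have $L_h=1/\gamma$ for MCP and $L_h=1/(a-1)$ for SCAD with shape $a$.

Fix the penalty and let $L\ge L_h$. The class $\mathcal C(L,R,\nu)$ consists of the problems with radius at most $R$ for which $\nabla f$ is $L$-Lipschitz and

$$
\|\nabla f(\beta^\circ)\|_\infty\le\nu\lambda\quad\text{for some feasible }\beta^\circ. \tag{1}
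$$

Since $f$ is convex and $h$ is concave, $\nabla\Psi$ is also $L$-Lipschitz. In a linear model with true coefficient $\beta^\circ$ and noise $e$, condition (1) is the familiar rule $\lambda\ge\nu^{-1}\|X^Te/n\|_\infty$. The value $\nu=0.9$ satisfies it with the factor $1.1$ recommended in [13].

A point is *$\varepsilon$-stationary* if

$$
r(\beta):=\operatorname{dist}\bigl(0,\nabla\Psi(\beta)+\partial\chi(\beta)\bigr)\le\varepsilon .
$$

A *method* knows $\ell$, the penalty, the radius, the dimensions and the class constants. It learns about $X$ only through *products* $u\mapsto Xu$ or $u\mapsto X^Tu$, with arbitrary adaptively chosen $u$. We count products and place no restriction on other computation.

Write

$$
\mathcal P(\beta,g,\omega)=\arg\min_u\Bigl\{\langle g,u\rangle+\frac{\|u-\beta\|^2}{2\omega}+\chi(u)\Bigr\}.
$$

This operator soft-thresholds $\beta-\omega g$ at the smallest level, not below $\omega\lambda$, that gives a feasible point. Entries of size at most $\omega\lambda$ therefore become zero and do not affect the others.

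For feasible $\beta$ and $\omega\le1/L$, put $\beta^+=\mathcal P(\beta,\nabla\Psi(\beta),\omega)$, and let $\mathcal G=(\beta-\beta^+)/\omega$ be the gradient mapping. Then

$$
F(\beta^+)\le F(\beta)-\tfrac L2\|\beta^+-\beta\|^2,\qquad r(\beta^+)\le2\|\mathcal G\|. \tag{2}
$$

The first inequality is the standard descent lemma. The second follows from $\mathcal G-\nabla\Psi(\beta)\in\partial\chi(\beta^+)$. Computing $\beta^+$ takes two products, so lower bounds for $r$ also apply to $\mathcal G$.

## 3 The Algorithms

### 3.1 The nonconvex accelerated gradient method

**Algorithm 1** ([2]). Take $\alpha_1=1$, $\alpha_k\in(0,1)$ for $k\ge2$, and $\omega_k,\delta_k>0$. Starting from $\beta_0=\beta_0^{ag}=0$, set

$$
\begin{aligned}
\beta_k^{md}&=(1-\alpha_k)\beta_{k-1}^{ag}+\alpha_k\beta_{k-1},\\
\beta_k&=\mathcal P\bigl(\beta_{k-1},\nabla\Psi(\beta_k^{md}),\delta_k\bigr),\\
\beta_k^{ag}&=\mathcal P\bigl(\beta_k^{md},\nabla\Psi(\beta_k^{md}),\omega_k\bigr).
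\end{aligned}
$$

The display of this algorithm in [1] interchanges the two weights in the first line; the analysis there uses the order above.

Let $\mathcal G_k=(\beta_k^{md}-\beta_k^{ag})/\omega_k$ and $\Gamma_k=\prod_{i=2}^k(1-\alpha_i)$. The convergence conditions of [2] are

$$
\alpha_k\delta_k\le\omega_k<1/L,\qquad \frac{\alpha_k}{\delta_k\Gamma_k}\ \text{is nonincreasing}. \tag{3}
$$

Yang et al. optimize the bound of [2] subject to (3) and $\omega_k\equiv\delta_1$. They obtain $\omega_k=2/(3L)$, $\delta_k=\omega_k/\alpha_k$ and $\alpha_{k+1}=2/(1+\sqrt{1+4/\alpha_k^2})$, and they show that $\alpha_k\le2/(k+1)$. With these settings the bound becomes

$$
\min_{k\le N}\|\mathcal G_k\|^2=O\Bigl(\frac{L^2R^2}{N^3}+\frac{LL_hR^2}{N}\Bigr). \tag{4}
$$

### 3.2 Proximal gradient with stored columns

Let $\mu=(1-\nu)\lambda$ be the margin in (1). The next algorithm skips variables that provably stay at zero. Testing this against a reference point is an established idea [14, 15], and so is storing information on active columns [16]. What we add is a bound on the number of products.

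**Algorithm 2.** Take a feasible $\beta_0$, and fetch and store the columns of $X$ in its support. Each column costs one product. For $k=0,1,\dots$:

1. If $k=0$ or $\|\beta_k-z\|>\mu/(2L)$, *refresh*: set $z=\beta_k$, compute $\nabla f(z)$, and store every column $j$ with $|\nabla_jf(z)|>\lambda-\mu/2$.
2. Set $g_j=\nabla_j\Psi(\beta_k)$ for stored $j$, and $g_j=0$ otherwise. Let $\beta_{k+1}=\mathcal P(\beta_k,g,1/L)$.
3. If $L\|\beta_{k+1}-\beta_k\|\le\varepsilon/2$, return $\beta_{k+1}$.

Step 2 uses only stored columns and needs no product.

## 4 Theoretical Analysis

We first show that (4) cannot be sharpened. A design is *standardized* if each column has mean square one.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\lambda>0$, $\gamma>1$, $L\ge3$, $R=3.8\gamma\lambda$ and $N\ge\gamma L\log^2(2N)$. For each family of hyperparameters below, there is a standardized MCP least squares problem in $\mathcal C(L,R,0.9)$ on which Algorithm 1 satisfies the stated bound for every member of the family.*

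*(i) If $\alpha_k\le2/(k+1)$ and $\omega_k\le1/L$ for all $k$, with any $\delta_k>0$, then*

$$\min_{k\le N}\|\mathcal G_k\|^2\ge c_0\,\frac{LL_hR^2}{N}.$$

*(ii) If (3) holds and $\omega_k\le\delta_1$ for all $k$, then*

$$\min_{k\le N}\|\mathcal G_k\|^2\ge c_0\,\frac{LL_hR^2}{N\log(2N)}.$$

*Proof.* See Appendix A.2.

Part (i) covers the settings of [1] and matches (4) up to an absolute constant in this range of $N$. Part (ii) covers the whole family over which [1] optimizes, so retuning within it can gain at most a logarithm. The next theorem shows that the problem class nevertheless admits a better rate.

**Theorem 2.** *Consider a SCAD or MCP problem in $\mathcal C(L,R,\nu)$ with $\nu<1$. Let $S=(4LR/\mu)^2$ and $\Delta=F(\beta_0)-\min F$. Algorithm 2 returns an $\varepsilon$-stationary point after at most*

$$
|\operatorname{supp}\beta_0|+(S+1)\Bigl(1+\frac{8L\Delta}{\mu\varepsilon}\Bigr)
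$$

*products. If $\beta_0=0$, then $\Delta\le R(\lambda+LR)$.*

*Proof.* See Appendix A.3.

The algorithm may still take order $\varepsilon^{-2}$ steps, but only $O(1/\varepsilon)$ of them touch the full design. Our main lower bound shows that this count is optimal.

**Theorem 3.** *Let $\lambda>0$, $\gamma>1$, $R=3.8\gamma\lambda$ and $N\ge1$, and put*

$$\varepsilon_N=\frac{\lambda}{2\cdot10^5\,(N+2)}.$$

*(i) For every deterministic method using at most $N$ products, there is a standardized MCP least squares problem in $\mathcal C(3,R,0.9)$, with $q=O(N^4)$, on which the output is not $\varepsilon_N$-stationary.*

*(ii) For every randomized method using at most $N$ products, there is an MCP least squares problem in $\mathcal C(3,R,0.9)$ on which the output fails to be $\varepsilon_N$-stationary with probability at least $0.9$. Its dimension depends only on $N$ and $\gamma$, and its columns have mean square within $10^{-5}$ of one.*

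*Proof.* See Appendix A.4.

The dimension in part (ii) is very large. The next result shows that it must be at least exponential in $N$. The method combines a coarse global search with local descent, in the manner of Aldous [17] and Vavasis [18], and performs the search on a random sketch.

**Theorem 4.** *Consider SCAD or MCP least squares in $\mathcal C(L,R,\nu)$ with $\nu<1$ and $q\ge2$. There is a randomized method that always returns an $\varepsilon$-stationary point and, with probability at least $0.9$, uses*

$$O\bigl(1+(\log q)^{1/3}\varepsilon^{-2/3}\bigr)$$

*products. The constant depends only on $L,R,\lambda,\nu$.*

*Proof.* See Appendix A.5.

This method solves a nonconvex problem globally, so it is not computationally efficient.

**Corollary 1.** *Fix $\lambda>0$, $\gamma>1$, $L\ge3$, $R\ge3.8\gamma\lambda$ and $\nu\in[0.9,1)$, and let $\varepsilon\to0$. Finding an $\varepsilon$-stationary point of MCP least squares in $\mathcal C(L,R,\nu)$ takes $\Theta(1/\varepsilon)$ products in the worst case. This holds for deterministic methods and for randomized methods with success probability $0.9$. On problems with $q\le\varepsilon^{-5}$, the deterministic complexity remains $\Theta(1/\varepsilon)$, while the randomized complexity is $O(\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon))$.*

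*Proof.* Combine Theorems 2–4, taking the largest $N$ with $\varepsilon_N\ge\varepsilon$ in Theorem 3. ∎

## 5 Worst-Case Examples

### 5.1 Setup of the examples

Substitute $\beta=\gamma\lambda x$ and divide the least squares objective by $\gamma\lambda^2$. Up to a constant, it becomes

$$
\tfrac12x^TAx-c^Tx+h(x)+\|x\|_1,\qquad\|x\|_1\le3.8, \tag{5}
$$

where $A=\gamma X^TX/n$, $c=X^Ty/(n\lambda)$, and $h$ now has both MCP parameters equal to one. Gradients, $r$ and $\mathcal G$ are divided by $\lambda$, and step sizes are divided by $\gamma$. We use these units in all the lower bounds.

**The chain.** Fix $T\ge3$ and $\eta=10^{-5}/T$. Define

$$
v_0=5,\qquad v_j=3+\frac{T-j}{100T}\ \ (1\le j\le T),\qquad \pi_j=\frac1{v_j}-0.201,\qquad b_j=\frac9{2v_jv_{j+1}}.
$$

The $v_j$ decrease and the $b_j$ increase, and

$$
\pi_0=-0.001,\quad 0.299<b_0\le0.3,\qquad 0.1312<\pi_j<0.133,\quad 0.49<b_j<0.5\quad(j\ge1).
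$$

Let $B$ be the symmetric tridiagonal matrix, indexed by $0,\dots,T$, with zero diagonal and $B_{j,j+1}=b_j$. Then $\|B\|<1$.

**The features.** Group the coordinates into pairs and the pairs into layers $0,\dots,T$. Layer $0$ has one pair and every other layer has $m$ pairs, so $q=2+2mT$. A *pair vector* equals $1/\sqrt2$ on one pair and zero elsewhere. Let $\Pi$ be the projection onto the span of all pair vectors, and put $D=\Pi+(2\gamma-1)(I-\Pi)$.

Let $w_0$ be the pair vector of layer $0$. For $j\ge1$, let $w_j$ be a unit vector in the span of the pair vectors of layer $j$. With $W=[w_0,\dots,w_T]$, set

$$
A(W)=D-WBW^T,\qquad c_i=1-\pi_j\quad\text{for }i\text{ in layer }j.
$$

Every diagonal entry of $A(W)$ equals $\gamma$, and $0\prec A(W)\preceq2\gamma I$.

To check (1), let $x^\circ$ equal $0.102$ on layer $0$ and zero elsewhere. The entries of $A(W)x^\circ-c$ have size $0.899$ on layer $0$. On the other layers their size is at most $0.3\cdot0.102+0.8688$. Hence

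$$
\|A(W)x^\circ-c\|_\infty\le0.8994. \tag{6}
$$

**The data.** Choose $\tau>0$ with $\tau^2<1-\|B\|$, and let $C$ be the bidiagonal Cholesky factor with $C^TC=(1-\tau^2)I-B$. Put

$$
E=C-\sqrt{1-\tau^2}\,I,\qquad Z_0=(D-\tau^2I)^{1/2},\qquad Z=Z_0+WEW^T.
$$

Then $\|E\|<3$. Since $Z_0W=\sqrt{1-\tau^2}\,W$ and $W^TW=I$, we have $Z^TZ=A(W)-\tau^2I$. With $n=2q$, take

$$
X=\sqrt{n/\gamma}\begin{pmatrix}\tau I\\ Z\end{pmatrix},\qquad y=\lambda\sqrt{n\gamma}\begin{pmatrix}c/\tau\\0\end{pmatrix}. \tag{7}
$$

These data give (5) with $A=A(W)$. The design is standardized, and the problem lies in $\mathcal C(3,3.8\gamma\lambda,0.9)$. The response does not depend on $W$. A product with $X$ or $X^T$ can be simulated by one product with $Z$ or $Z^T$.

### 5.2 Stationary points of the examples

**Lemma 1.** *Let the columns $\bar w_j$ of $\bar W$ be pair vectors, and let $A$ be symmetric with $\|A-A(\bar W)\|\le\eta/8$. Every $(\eta/2)$-stationary point $x$ of (5) satisfies $\langle\bar w_{T-1},x\rangle>1/4$.*

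*Proof.* See Appendix A.1.

The idea is as follows. Along the chain, the diagonal of $A$ cancels the concavity of MCP. What remains is close to the Motzkin–Straus quadratic program [19] for a path, in which mass can move from layer $j$ to layer $j+2$ at no cost. The slow variation of $v_j$ tilts this flat valley by order $1/T$. The tilt pushes a single large cluster of mass forward and pushes smaller clusters backward. The radius is chosen so that no configuration falls between these two cases.

## 6 Discussion

For MCP least squares under the conditions of Corollary 1, the rate of [1] can be improved from $1/N$ to $1/N^2$ in the number of products, and no further uniformly in the dimension. The improvement comes from the sparsity that (1) enforces. Retuning the hyperparameters within the family of [1] does not provide it.

Several questions remain open.

- The upper bounds cover SCAD and every $\nu<1$. The lower bounds cover only MCP with $\nu\ge0.9$. SCAD is linear near zero, so the cancellation in Section 5.2 fails for it.
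- Theorems 2 and 3 agree in their dependence on $\varepsilon$. We have not matched their dependence on $L$, $R$ and $\nu$.
- The noise in our examples is adversarial, and $\|y\|^2/n$ grows with the dimension. Random noise or a standardized response may allow faster rates.
- We do not know whether the exponent $2/3$ in Theorem 4 is optimal.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We first treat the chain alone. Coordinates with indices outside $0,\dots,T$ are zero.

**Lemma 2.** *Let $\xi\in[0,\infty)^{T+1}$ and $\rho\ge0$. Suppose that $\sum_j\xi_j\le1.9$, with equality if $\rho>0$. Put $s=B\xi$, and suppose that for every $j$:*

*(a) if $\xi_j\le1$, then $s_j\le\pi_j+\rho+\eta$;*

*(b) if $\xi_j>0$, then $s_j\ge\pi_j+\rho-\eta$.*

*Then $\xi_{T-1}\ge1/5$.*

*Proof.* Suppose $\xi_{T-1}<1/5$. Then $s_T<0.1$, so (b) gives $\xi_T=0$.

*Step 1: $\xi_j\le1$ for $j\ge1$.* If $\xi_j>1$ with $1\le j<T$, then $\xi_{j-1}+\xi_{j+1}<0.9$. Conditions (a) at $j+1$ and (b) at $j$ give

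$$
b_j\le\pi_{j+1}+\rho+\eta,\qquad \pi_j+\rho-\eta\le0.9\,b_j.
$$

Thus $0.049<0.1\,b_j\le\pi_{j+1}-\pi_j+2\eta<0.003$, which is false.

*Step 2: $\rho>0$.* If $\xi_0\le1$, then (a) at $0$ gives $\rho\ge0.001-\eta$. Otherwise (a) at $1$ gives $\rho\ge b_0-\pi_1-\eta$. Both bounds are positive, so $\sum_j\xi_j=1.9$.

Put $z_j=9\xi_j/(2v_j)$ and $\theta=\rho-0.201$. Then $s_j=(z_{j-1}+z_{j+1})/v_j$, and

$$
\sum_jv_jz_j=8.55, \tag{8}
$$

$$
z_{j-1}+z_{j+1}\le1+(\theta+\eta)v_j\qquad\text{for }1\le j\le T, \tag{9}
$$

$$
z_{j-1}+z_{j+1}\ge1+(\theta-\eta)v_j\qquad\text{whenever }z_j>0. \tag{10}
$$

Let $i$ and $l$ be the first and last indices in the support of $z$. We have $i\le T-2$, because $i=T-1$ would give $s_i=0$, contrary to (b). We will use the bounds $v_j-v_{j+2}\ge1/(50T)$ and $v_j+v_{j+2}\le9$.

*Step 3: an upper bound on $\theta$.* By (10) at $i$ and (9) at $i+2$,

$$
1+(\theta-\eta)v_i\le z_{i+1}\le1+(\theta+\eta)v_{i+2}.
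$$

Hence $\theta\le450T\eta=0.0045$, and $\theta+\eta\le0.005$.

*Step 4: the support cannot be short.* If $l\le i+3$, then (9) at $i+1$ and at $i+2$ gives

$$
\sum_jv_jz_j\le v_i(z_i+z_{i+2})+v_{i+1}(z_{i+1}+z_{i+3})\le8.01\,(1+0.005\cdot3.01)<8.2.
$$

This contradicts (8).

*Step 5: the support cannot be long.* If $l\ge i+4$, then (10) at $l$ and (9) at $l-2$ give

$$
1+(\theta-\eta)v_l\le z_{l-1}\le1+(\theta+\eta)v_{l-2}.
$$

Hence $\theta\ge-0.0045$, and the right side of (10) is at least $0.975$ for every $j$. Applying (10) at $i$, then at $i+1$, and then at $l$ gives

$$
z_{i+1}\ge0.975,\qquad z_i+z_{i+2}\ge0.975,\qquad z_{l-1}\ge0.975.
$$

The four indices are distinct and every $v_j\ge3$. So $\sum_jv_jz_j\ge8.775$, again contradicting (8). ∎

*Proof of Lemma 1.* Since $\|x\|\le3.8$, the point $x$ is $\eta$-stationary for the matrix $A(\bar W)$. Hence there are $\varsigma\in\partial\|x\|_1$, a multiplier $\rho\ge0$ with $\rho(3.8-\|x\|_1)=0$, and a vector $e$ with $\|e\|_\infty\le\eta$, such that

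$$
A(\bar W)x-c+\nabla h(x)+(1+\rho)\varsigma=e.
$$

Let $\xi_j$ be the mean of $x$ on the pair of $\bar w_j$, and put $s=B\xi$. For a coordinate $i$ in layer $j$, let $\bar x_i$ be the mean of its pair. Set $t_i=s_j$ if $i$ lies in the pair of $\bar w_j$, and $t_i=0$ otherwise. The $i$th equation is

$$
(1+\rho)\varsigma_i+\operatorname{sign}(x_i)(|x_i|-1)_++(2\gamma-2)(x_i-\bar x_i)=1-\pi_j+t_i+e_i. \tag{11}
$$

Since $|t_i|\le0.95$, the right side exceeds $-1$. If the smaller entry of a pair were negative, its left side would be at most $-1$. Thus $x\ge0$.

If a pair is nonzero, its larger entry makes the left side at least $1+\rho$, so $t_i\ge\pi_j+\rho-\eta$. This proves (b). It also shows that pairs outside the chain vanish, so $\|x\|_1=2\sum_j\xi_j$.

If $\xi_j\le1$, the smaller entry of that pair makes the left side of (11) at most $1+\rho$. This proves (a). Lemma 2 now gives $\langle\bar w_{T-1},x\rangle=\sqrt2\,\xi_{T-1}\ge\sqrt2/5>1/4$. ∎

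### A.2 Proof of Theorem 1

Use the example with $m=1$, and put $\kappa=\gamma L$. In the units of (5), $\nabla\Psi$ is $\kappa$-Lipschitz and $\omega_k\le1/\kappa$. We show that the iterates travel too short a distance to reach the end of the chain. Below, $C_1,C_2,\dots$ are absolute constants.

*The length of the trajectory.* By symmetry, all iterates are constant on pairs. On feasible vectors of this kind, the objective (5) equals

$$
\|x\|_1-c^Tx+\tfrac12\sum_i(|x_i|-1)_+^2-\tfrac12x^TWBW^Tx.
$$

It is Lipschitz there in the $\ell_1$ norm, with constant $1+1.001+0.9+0.95<4$. The feasible set has $\ell_1$ diameter below $8$, so the objective varies by at most $32$. Also $\|x^{md}_{k+1}-x^{ag}_k\|_1\le8\alpha_{k+1}$.

With $d_k=\|x_k^{ag}-x_k^{md}\|$, inequality (2) therefore gives

$$
F(x^{md}_{k+1})\le F(x^{md}_k)-\tfrac\kappa2d_k^2+32\alpha_{k+1}.
$$

Summing over an interval $I$ of indices and applying Cauchy–Schwarz, we obtain

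$$
\sum_{k\in I}d_k\le8\sqrt{\frac{|I|}\kappa\Bigl(1+\sum_{k\in I}\alpha_{k+1}\Bigr)}. \tag{12}
$$

The length $\Lambda=\sum_{k<N}\|x^{md}_{k+1}-x^{md}_k\|$ is at most $\sum_{k<N}(d_k+8\alpha_{k+1})$.

In case (i), the sum of the $\alpha_{k+1}$ over a dyadic interval $[2^i,2^{i+1})$ is at most $2$. Applying (12) to each such interval, and using $N\ge\kappa\log^2(2N)$, gives

$$
\Lambda\le C_1\bigl(\sqrt{N/\kappa}+\log(2N)\bigr)\le\bar\Lambda:=C_2\sqrt{N/\kappa}.
$$

In case (ii), conditions (3) give $\alpha_k^2\delta_1\le\alpha_k\delta_k\Gamma_k\le\delta_1\Gamma_k$. Put $\sigma_k=\sum_{i\le k}\alpha_i$. Then $\alpha_k^2\le\Gamma_k\le e^{1-\sigma_k}$, so

$$
e^{\sigma_k/2}-e^{\sigma_{k-1}/2}\le\tfrac12\alpha_ke^{\sigma_k/2}<1.
$$

Thus $\sigma_N\le2\log(N+1)$. Applying (12) to the whole range gives $\Lambda\le\bar\Lambda:=C_3\sqrt{N\log(2N)/\kappa}$. In both cases, $\bar\Lambda$ does not depend on $T$.

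*The length needed.* Suppose $\|\mathcal G_k\|\le\eta/4$ for some $k\le N$. By (2) and Lemma 1, $x_k^{ag}$ is nonzero on layer $T-1$.

For $0\le j\le T-2$, let $k_j\le N$ be the first index $k$ at which $x_k$ or $x^{ag}_k$ is nonzero beyond layer $j$. Both $x_{k_j-1}$ and $x^{md}_{k_j}$ vanish beyond layer $j$. Let $\xi_j$ be the value of $x^{md}_{k_j}$ on layer $j$. The gradient of $\Psi$ at this point has entries of size below $1$ beyond layer $j+1$. On layer $j+1$ it equals $-(1-\pi_{j+1})-b_j\xi_j$. A new entry survives soft-thresholding only if this exceeds $1$ in size. Hence $|\xi_j|>\pi_{j+1}/b_j>1/4$.

Cover $x_1^{md},\dots,x_N^{md}$ by balls of radius $1/8$, starting a new ball at the current point whenever the sequence leaves the previous one. This uses at most $1+8\Lambda$ balls. Each layer $j\le T-2$ has size above $1/8$ at some center. By feasibility, each center has fewer than $16$ such layers. Therefore $T-1\le16(1+8\Lambda)$.

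Choose $T=\lceil18+128\bar\Lambda\rceil$, which violates this inequality. Then $\|\mathcal G_k\|>\eta/4$ for every $k\le N$, and $T\le C_4\bar\Lambda$. Returning to the original units and using $\lambda^2\kappa=LL_hR^2/3.8^2$ proves both parts. ∎

The example has smoothness constant at most $2$. To make $L$ the exact constant, append a standardized block whose Gram matrix has top eigenvalue $L$, on new rows with zero response, and rescale for the new $n$. Its coefficients stay at zero, so the trajectory is unchanged.

### A.3 Proof of Theorem 2

We first check by induction that each iterate is supported on stored columns and that Step 2 is an exact proximal gradient step. At Step 2 we have $\|\beta_k-z\|\le\mu/(2L)$. For an unstored $j$ we have $\beta_{k,j}=0$, and so

$$
|\nabla_j\Psi(\beta_k)|=|\nabla_jf(\beta_k)|\le|\nabla_jf(z)|+\mu/2\le\lambda.
$$

Soft-thresholding sends this coordinate to zero, and replacing its gradient by zero changes nothing. The induction follows. By (2), the output is $\varepsilon$-stationary.

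Put $d_k=\|\beta_{k+1}-\beta_k\|$. By (2), $\sum_kd_k^2\le2\Delta/L$. Every step before the last has $d_k>\varepsilon/(2L)$. The algorithm therefore stops, and these steps have total length at most $4\Delta/\varepsilon$. Consecutive refreshes are separated by a length greater than $\mu/(2L)$, so there are at most $1+8L\Delta/(\mu\varepsilon)$ refreshes.

For every feasible $z$ we have $\|\nabla f(z)-\nabla f(\beta^\circ)\|\le2LR$. Together with (1), this gives

$$
\#\{j:|\nabla_jf(z)|>\lambda-\mu/2\}\le\frac{(2LR)^2}{(\mu/2)^2}=S. \tag{13}
$$

The vector $Xz$ is available from stored columns. A refresh thus costs one product with $X^T$ and at most $S$ column fetches, which proves the count.

Finally, $f$ is convex and the penalty is nonnegative. Hence $F(0)-\min F\le R\|\nabla f(0)\|_\infty\le R(\lambda+LR)$. ∎

### A.4 Proof of Theorem 3

Take $T=N+2$, so that $\varepsilon_N=\lambda\eta/2$. We may assume that the method makes exactly $N$ queries $u_1,\dots,u_N$ to $Z$ or $Z^T$, and that its output $\hat x$ is feasible. Put $u_{N+1}=\hat x/3.8$.

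**Part (i).** We use a resisting oracle [20]. The usual arbitrary rotation would alter the penalty, so we keep each hidden vector close to a pair vector. Let $m=\lceil512T/\eta^2\rceil$, which gives $q=O(N^4)$.

After seeing $u_t$, choose $w_t$ as follows. Let $V_t$ be the span of the pair vectors of layer $t$. Let $Q$ project onto the span of the projections of $u_1,\dots,u_t$ on $V_t$. Since $\operatorname{tr}Q\le T$, some pair vector $\bar w_t\in V_t$ has $\|Q\bar w_t\|^2\le T/m$. Set

$$
w_t=\frac{(I-Q)\bar w_t}{\|(I-Q)\bar w_t\|}.
$$

Then $w_t\perp u_1,\dots,u_t$, and $\|w_t-\bar w_t\|\le\sqrt{2T/m}\le\eta/16$. Choose $w_T$ in the same way, orthogonal to $u_1,\dots,u_{N+1}$, and let $\bar w_0=w_0$.

Every $w_j$ with $j\ge t$ is orthogonal to $u_t$, and $E$ is bidiagonal. Hence $Zu_t$ and $Z^Tu_t$ involve only $w_0,\dots,w_t$. The oracle can therefore answer each query consistently with the final matrix.

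The columns of $W-\bar W$ have disjoint supports, so $\|W-\bar W\|\le\eta/16$ and $\|A(W)-A(\bar W)\|\le\eta/8$. Since $w_{T-1}\perp\hat x$,

$$
|\langle\bar w_{T-1},\hat x\rangle|\le3.8\,\eta/16<1/4.
$$

By Lemma 1, $\hat x$ is not $(\eta/2)$-stationary.

**Part (ii).** We hide the chain in Gaussian noise. The conditioning and truncated likelihood ratio arguments follow Simchowitz, El Alaoui and Recht [21].

For $j\ge1$, choose $w_j$ uniformly among the pair vectors of layer $j$, independently across layers. In (7), replace $Z$ by $Z+G$, where $G$ has independent $N(0,\sigma^2/q)$ entries. Fix $\sigma>0$ with $6\sqrt{2\gamma}\,\sigma+9\sigma^2\le\eta/8$.

The event $\mathcal A=\{\|G\|\le3\sigma\}$ has probability at least $1-e^{-q/2}$, by the standard bound on the norm of a Gaussian matrix. On $\mathcal A$, the matrix $A$ of (5) is within $\eta/8$ of $A(W)$. By (6), the problem is then in the stated class, and Lemma 1 applies.

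Fix the random seed of the method. We may assume that each query is a unit vector orthogonal to the earlier queries on the same side, where the two sides are the matrix and its transpose. Let $Q_t$ project onto the orthogonal complement of the earlier queries on the opposite side. The part of answer $t$ outside the range of $Q_t$ is determined by earlier answers. Call the remaining part $a_t$.

The part $a_t$ depends on linear functionals of $G$ that are orthogonal to those already observed. Given $W,a_1,\dots,a_{t-1}$, it is therefore Gaussian with covariance $(\sigma^2/q)Q_t$. Its mean is $Q_tZu_t$ or $Q_tZ^Tu_t$, according to the side. Let $\mathbb P$ be the resulting law of $(W,a_1,\dots,a_N)$.

Define a second law $\mathbb Q$ in the same way, except that the mean at step $t$ is computed with $w_{t+1},\dots,w_T$ replaced by zero. For $1\le t\le N+1$, put

$$
Y_t=m\sum_{j\ge t}\langle w_j,u_t\rangle^2.
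$$

Under $\mathbb Q$, the vector $u_t$ is independent of $w_t,\dots,w_T$. Since $\|u_t\|\le1$, it follows that $\mathbb E_{\mathbb Q}Y_t\le1$.

Because $E$ is bidiagonal, the terms $\langle w_j,u_t\rangle$ with $j<t$ contribute equally to the two means. The means thus differ by at most $2\|E\|\sqrt{Y_t/m}\le6\sqrt{Y_t/m}$. The squared shift, divided by the variance $\sigma^2/q$, is at most $HY_t$, where $H=72(T+1)/\sigma^2$ does not depend on $m$.

Define recursively

$$
K_t=(20T)^2\exp\Bigl(H\sum_{i<t}K_i\Bigr),\qquad\mathcal E_t=\{Y_i\le K_i\text{ for all }i<t\}.
$$

Let $\mathcal L_t$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ of $(W,a_1,\dots,a_{t-1})$. A Gaussian shift of standardized length $d$ has a likelihood ratio with second moment $e^{d^2}$. Moreover, $Y_i$ is determined before $a_i$ is drawn. Successive conditioning therefore gives

$$
\mathbb E_{\mathbb Q}\bigl[\mathcal L_t^2\mathbf 1_{\mathcal E_t}\bigr]\le\exp\Bigl(H\sum_{i<t}K_i\Bigr).
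$$

By the Cauchy–Schwarz and Markov inequalities,

$$
\mathbb P\bigl(\mathcal E_t\cap\{Y_t>K_t\}\bigr)\le\Bigl[\exp\Bigl(H\sum_{i<t}K_i\Bigr)\frac1{K_t}\Bigr]^{1/2}=\frac1{20T}.
$$

Summing over $t\le N+1$ shows that $Y_{N+1}\le K_{N+1}$ with probability at least $0.95$. On this event, $|\langle w_{T-1},\hat x\rangle|\le3.8\sqrt{K_{N+1}/m}$.

The numbers $K_t$ do not depend on $m$. Choose $m$ so large that this bound is below $1/4$ and $\mathcal A$ has probability at least $0.95$. By Lemma 1, with probability at least $0.9$, the event $\mathcal A$ holds and $\hat x$ is not $(\eta/2)$-stationary. Averaging over the seed and conditioning on $\mathcal A$, we find a fixed problem on which the method fails with probability at least $0.9$. ∎

### A.5 Proof of Theorem 4

Let $\beta^*$ be a global minimizer. Its optimality condition gives $|\nabla_jf(\beta^*)|\ge\lambda-L|\beta_j^*|$ whenever $\beta^*_j\ne0$. Each such $j$ is therefore either counted in (13) or has $|\beta_j^*|\ge\mu/(2L)$. Hence $\beta^*$ has at most $S_0=S+2LR/\mu$ nonzero entries.

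Put $\Sigma=X^TX/n$. Draw independent uniform sign vectors $g_1,\dots,g_J\in\{\pm1\}^q$. With $2J+1$ products, compute $X^Ty$ and

$$
\hat\Sigma=\frac1J\sum_{i=1}^J(\Sigma g_i)g_i^T.
$$

Each entry of the error has the form

$$
\hat\Sigma_{jl}-\Sigma_{jl}=\frac1J\sum_i\sum_{l'\ne l}\Sigma_{jl'}\,g_{il'}g_{il}.
$$

Given the signs $g_{il}$, this is a sum of independent signs whose squared coefficients total at most $L^2/J$. By Hoeffding's inequality and a union bound, with probability at least $0.9$, every entry of the error has size at most

$$
\zeta=L\sqrt{2\log(20q^2)/J}.
$$

Let $\hat F$ be the objective with $\hat\Sigma$ in place of $\Sigma$. On this event, $|\hat F-F|\le\zeta R^2/2$ on the feasible set.

Let $\beta_0$ minimize $\hat F$ over the feasible vectors with at most $S_0$ nonzero entries; this needs no further products. Comparing with $\beta^*$ gives $F(\beta_0)-\min F\le\zeta R^2$. Now run Algorithm 2 from $\beta_0$. By Theorem 2, it always returns an $\varepsilon$-stationary point, and on the event above the total number of products is at most

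$$
2J+1+S_0+(S+1)\Bigl(1+\frac{8L\zeta R^2}{\mu\varepsilon}\Bigr).
$$

Taking $J=\lceil(\log(20q^2))^{1/3}\varepsilon^{-2/3}\rceil$ proves the theorem. ∎
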